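\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Suc}{\mathcal{S}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\St}{\operatorname{St}}

\title[Random limits of stochastic gradient schemes]{Random continuous-time limits of stochastic gradient schemes for generic objective functions with polyhedral kinks}
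\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{60F17; 60H35; 65C30; 65K05}
\keywords{stochastic optimization schemes; modified equations; nonsmooth objective functions; zero-noise limit}

\begin{document}

\begin{abstract}
We study the stochastic gradient scheme with constant time-step size and nondegenerate Gaussian noise, in any dimension, when the objective function is coercive and is a smooth function of a piecewise affine map. No convexity is assumed. Given an initial value away from the kinks, we prove that, for an open and dense set of smooth perturbations of the objective function, the scheme has a limit in distribution when the time-step size vanishes. The limit is a random choice among finitely many steepest descent paths, which may branch where kinks meet. The convergence is uniform on time intervals of subexponential length, and over all times if the variance of the noise is ${\rm O}(1/\log t)$. The stochastic modified equation converges as well, with the same paths but with its own weights. It can be inconsistent: in two-dimensional examples, with probability arbitrarily close to one, it selects the global minimizer while the scheme selects another one.
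\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Stochastic optimization algorithms are often studied through continuous-time models. The basic example is the scheme
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma(t_n,X_n)\gamma_{n+1},\qquad X_0=x_0,
\end{equation}
where $F:\R^d\to\R$ is the objective function, $h$ is the time-step size, $t_n=nh$, and the $\gamma_n$ are independent standard Gaussian vectors. If $F$ is smooth, the scheme converges to the gradient flow when $h\to0$. Its fluctuations are described by the stochastic modified equation
\begin{equation}\label{eq:SME}
d\X^h(t)=-\nabla F(\X^h(t))\,dt+\sqrt h\,\sigma(t,\X^h(t))\,dB(t),
\end{equation}
which has weak order two once $F$ is replaced by $F+\frac h4\|\nabla F\|^2$, see~\cite{LTE}. For smooth and strongly convex functions, weak error estimates which hold uniformly in time have been proved by Br\'ehier, Dambrine and En-Nebbazi~\cite{BDE}, see also~\cite{FGLLL}. The authors of~\cite{BDE} ask what remains under weaker conditions on $F$.

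Their numerical experiments point to a regime that their theory does not cover. They use a function with derivative $x+\arctan(x/\epsilon)$ and observe a change of behavior when $\epsilon$ is small compared with $h$. The scheme then sees a kink. Near a kink, the drift and the noise both move the iterate by a distance of order $h$ in one step, and the gradient changes by an amount of order one over that distance. There is no reason for a diffusion to describe this motion. For a convex function the effect disappears when $h\to0$. We show that without convexity it may decide which minimizer is reached.

For nonsmooth and nonconvex functions, even the existence of a continuous-time limit is unclear. Bianchi, Hachem and Schechtman~\cite{BHS} prove that the scheme approaches the \emph{set} of solutions of the Clarke differential inclusion $x'\in-\partial F(x)$; see~\cite{DDKL} for decreasing step sizes. This set often contains a continuum of paths issued from the same point. Borkar~\cite{Borkar} studies the limiting dynamics along one attracting manifold. For~\eqref{eq:SME} the question is the zero-noise selection problem. Its limit points are Filippov solutions~\cite{BOQ}, and the selection has been analyzed in dimension one~\cite{BB}, near a singular hyperplane~\cite{PP} and near an isolated singularity of a potential~\cite{DM}. We are not aware of a general convergence theorem, for either process, which allows nonconvex intersecting kinks.

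In this article we prove such a theorem. We assume that $\sigma$ is continuous and invertible, that $F$ is coercive, and that $F(x)=\Psi(x,\Phi(x))$ with $\Psi$ smooth and $\Phi$ continuous and piecewise affine. To $F$ and an initial value $x_0$ away from the kinks we attach a tree of steepest descent paths. Our first main result, Theorem~\ref{theo:1}, applies when this tree is finite and satisfies explicit transversality conditions. It provides positive weights $p(\omega)$ on the set $\T$ of its paths such that, for bounded continuous $\varphi$,
\[
\sup_{Nh<T_h}\Big|\E[\varphi(X_N)]-\sum_{\omega\in\T}p(\omega)\varphi(\omega(Nh))\Big|\underset{h\to0}\longrightarrow0 .
\]
Here $T_h=e^{o(1/h)}$ in general, and $T_h=\infty$ is allowed if the variance of the noise is ${\rm O}(1/\log t)$. The weights are products of exit probabilities of random walks in conical potentials. The same statement holds for~\eqref{eq:SME}, with diffusions in place of the random walks.

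Our second main result, Theorem~\ref{theo:2}, shows that the conditions on the tree are generic: for every such $F$ and $x_0$, they hold for $F+f$ when $f$ belongs to an open and dense set of smooth functions.

Our third main result, Theorem~\ref{theo:3}, compares the two sets of weights. For any constant isotropic noise and any $\delta>0$, we construct an objective function on $\R^2$ and an open set of initial values with the following property. When $h\to0$, the modified equation selects the global minimizer with probability at least $1-\delta$, and the scheme selects a different minimizer with probability at least $1-\delta$. No correction of the drift that vanishes uniformly with $h$ removes this error.

Several ideas come from earlier work. For random walks with piecewise constant jump laws in an orthant, motion along ergodic faces and random scattering were described by Malyshev~\cite{Malyshev}, see also~\cite{FMM}. Random fluid limits appear for Metropolis chains in~\cite{FMMP}. As in that literature, we derive Lyapunov inequalities from fluid limits. The gradient structure is what allows us to conclude in every dimension. It reduces the stability of a face to the signs of finitely many slopes, and it excludes the accumulation of switching times. For the latter point we use a monotone quantity in self-similar variables, in the spirit of~\cite{GK}. The genericity argument follows the pattern of the Kupka--Smale theorem~\cite{PdM}.

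Some questions are left open. We obtain no rate of convergence. We do not treat curved kinks, which occur when all the layers of a deep network are trained, nor degenerate or minibatch noise. We also do not know whether a limit exists for every function in our class.

Section~\ref{sec:setting} introduces the assumptions, the tree and the weights. The main results are stated in Section~\ref{sec:results}. Section~\ref{sec:aux} collects auxiliary results. Theorems~\ref{theo:1}, \ref{theo:2} and~\ref{theo:3} are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}. Appendix~\ref{app} contains the proof that switching times do not accumulate.

\section{Setting}\label{sec:setting}

\subsection{Notation}

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $B$ is a standard $\R^d$-valued Wiener process. The Fr\'echet space of smooth functions on $\R^d$ which are bounded together with all their derivatives is $\mathcal C_b^\infty$. Positive constants $c$ and $C$ may change from one occurrence to the next.

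\subsection{Assumptions}

\begin{ass}[Objective function]\label{ass:F}
One has $F(x)=\Psi(x,\Phi(x))$, where $\Psi:\R^d\times\R^{d'}\to\R$ is of class $\mathcal C^\infty$ and $\Phi:\R^d\to\R^{d'}$ is continuous and piecewise affine with finitely many pieces. Moreover $F(x)\to\infty$ when $\|x\|\to\infty$.
\end{ass}

\begin{exam}
Assumption~\ref{ass:F} holds for $\frac12x^2+\frac\pi2|x|$, the limit of the test functions of~\cite{BDE}. It holds for the empirical risk of a ReLU network with one hidden layer, a smooth nonnegative loss and weight decay. It also holds for networks of any depth when a single layer is trained.
\end{exam}

\begin{ass}[Diffusion coefficient]\label{ass:sigma}
The mapping $\sigma$ is continuous on $[0,\infty)\times\R^d$, its values are invertible $d\times d$ matrices, and $\|\sigma(t,x)\|\le\varsigma(t)(1+\|x\|)$ for a bounded function $\varsigma$.
\end{ass}

Fix finitely many affine hyperplanes such that $\Phi$ is affine on each component of the complement of their union. A \emph{face} is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of the equation of each hyperplane. Faces are relatively open convex polyhedra which partition $\R^d$, and those of dimension $d$ are called \emph{cells}. We write $\tau\preceq\rho$ if $\tau\subset\overline\rho$. The \emph{star} $\St(\tau)=\bigcup_{\rho\succeq\tau}\rho$ is open. Let $L_\tau$ be the direction of the affine hull $\aff\tau$, let $N_\tau=L_\tau^\perp$, and let $P_\tau$ and $Q_\tau$ be the orthogonal projections on $L_\tau$ and $N_\tau$.

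The restriction of $\Phi$ to $\tau$ extends to an affine map $\Phi_\tau$ on $\aff\tau$. On $\aff\tau$, set $F_\tau(x)=\Psi(x,\Phi_\tau(x))$ and $v_\tau=-\nabla F_\tau\in L_\tau$. Then
\begin{equation}\label{eq:compat}
F_\rho=F_\tau\quad\text{and}\quad P_\tau v_\rho=v_\tau\quad\text{on }\aff\tau,\qquad\forall~\tau\preceq\rho.
\end{equation}
At a point of a hyperplane, $\nabla F$ stands for the gradient in one of the adjacent cells. The choice plays no role.

We call $\rho$ a \emph{wall} of $\tau$ if $\tau\preceq\rho$ and $\dim\rho=\dim\tau+1$. Let $e_{\tau\rho}\in N_\tau$ be the unit vector pointing into $\rho$. The \emph{slopes} of $\tau$ are the functions $\lambda_{\tau\rho}=\langle\nabla F_\rho,e_{\tau\rho}\rangle$ on $\aff\tau$. Differentiation along $v_\tau$ is denoted by $\mathcal L_\tau$.

\begin{defi}
A face $\tau$ is \emph{stable} at $q\in\overline\tau$ if all its slopes are positive at $q$; cells are always stable. A point $q$ is \emph{nondegenerate} if $\lambda_{\tau\rho}(q)\ne0$ for every face $\tau$ with $q\in\overline\tau$ and every wall $\rho$ of $\tau$. It is of \emph{finite type} if, for every such pair, $\mathcal L_\tau^j\lambda_{\tau\rho}(q)\neq0$ for some $j\ge0$.
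\end{defi}

Points of finite type form an open set, which contains the nondegenerate points.

The hyperplanes containing $\tau$ divide $N_\tau$ into relatively open cones $C_\rho$, indexed by $\rho\succeq\tau$, with $C_\tau=\{0\}$. If $q\in\overline\tau$ and $x\in\St(\tau)$, then $x\in\rho$ if and only if $Q_\tau(x-q)\in C_\rho$. The \emph{transverse potential} $G_{\tau,q}:N_\tau\to\R$ is defined by
\[
G_{\tau,q}(z)=-\langle b_\rho,z\rangle\quad\forall~z\in\overline{C_\rho},\qquad\text{where}\quad b_\rho=Q_\tau v_\rho(q)\in\operatorname{span}C_\rho .
\]
It is continuous by~\eqref{eq:compat}, and $G_{\tau,q}(e_{\tau\rho})=\lambda_{\tau\rho}(q)$. Each closed cone is generated by the vectors $e_{\tau\rho}$ it contains. Hence $\tau$ is stable at $q$ if and only if $G_{\tau,q}\ge c\|\cdot\|$. By~\eqref{eq:compat} again,
\begin{equation}\label{eq:split}
G_{\tau,q}(z)=-\langle b_\rho,z\rangle+G_{\rho,q}(Q_\rho z)\qquad\text{on the open cone }\St(C_\rho)=\bigcup_{\rho'\succeq\rho}C_{\rho'}.
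\end{equation}
If $q$ is nondegenerate, no $b_\rho$ lies on the relative boundary of $C_\rho$, since a slope would then vanish at $q$.

\subsection{The scheme and its modified equations}

We treat both processes together. Let $r^h:\R^d\to\R^d$ be locally bounded Borel mappings which tend to $0$ locally uniformly when $h\to0$, and consider
\begin{equation}\label{eq:general}
d\X^h(t)=(-\nabla F+r^h)(\X^h(\underline t))\,dt+\sqrt h\,\sigma(\underline t,\X^h(\underline t))\,dB(t),\qquad\X^h(0)=x_0 .
\end{equation}
In the \emph{discrete case}, $\underline t=h\lfloor t/h\rfloor$. If $r^h=0$, the sequence $(\X^h(t_n))_n$ is then the scheme~\eqref{eq:scheme}. In the \emph{continuous case}, $\underline t=t$ and $\X^h$ is a weak solution. The choice $r^h=0$ gives~\eqref{eq:SME}. The choice $r^h=-\frac h2\nabla^2F\,\nabla F$ gives the second order equation of~\cite{LTE,BDE}, with its drift computed cell by cell.

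We truncate the coefficients outside a large ball whose interior contains $\{F\le F(x_0)\}$, so that they are bounded, $r^h\to0$ uniformly, and $\sigma$ remains continuous and invertible. On the time intervals considered below, the process leaves this ball with a probability that tends to $0$. The results therefore also hold without truncation.

\subsection{The tree of steepest descent paths}

If $\rho$ is stable at $x\in\rho$, the derivative of $F$ at $x$ in a direction $u$ is at least $-\langle v_\rho(x),u\rangle$, with equality on $L_\rho$. Thus $v_\rho(x)$ is the velocity of steepest descent.

An \emph{arc} is given by a face $\rho$ and a point of $\overline\rho$ at which $\rho$ is stable, such that the solution of $x'=v_\rho(x)$ issued from that point lies in $\rho$ for small positive times. This solution is stopped when it leaves $\rho$ or when $\rho$ ceases to be stable. The arc is \emph{regular} in the following three situations.
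\begin{itemize}
\item[(M)] \emph{Minimizer.} It never stops and converges to a point $x^\star\in\rho$ at which $\rho$ is stable and the Hessian of $F_\rho$ is positive definite. This includes the case where $\rho$ is a point. There is no successor.
\item[(R)] \emph{Release.} It stops at a point $q\in\rho$ where exactly one slope $\lambda_{\rho\rho'}$ of $\rho$ vanishes, and $\mathcal L_\rho\lambda_{\rho\rho'}(q)<0$. Its successor is $(\rho',q)$.
\item[(C)] \emph{Collision.} It stops at a nondegenerate point $q$ of a face $\tau$ of which $\rho$ is a wall, and $v_\tau(q)\ne0$ unless $\tau$ is a point. Its successors are the pairs $(\rho',q)$ with $\rho'$ in
\[
\Suc(q)=\{\rho'\succeq\tau:\ \rho'\text{ is stable at }q\text{ and }b_{\rho'}\in C_{\rho'}\}.
\]
\end{itemize}
Successors are arcs. This is clear in case (C). In case (R), $G_{\rho,q}$ is positive away from the ray spanned by $e_{\rho\rho'}$, so $\rho'$ is stable at $q$ by~\eqref{eq:split}. The new solution enters $\rho'$ with zero normal velocity and with normal acceleration $-\mathcal L_\rho\lambda_{\rho\rho'}(q)>0$.

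In case (C), nondegeneracy implies that $\rho$ is stable at $q$ and that $\lambda_{\tau\rho}(q)>0$. If $\tau$ is stable at $q$, then $\Suc(q)=\{\tau\}$, because $G_{\tau,q}(b_{\rho'})=-\|b_{\rho'}\|^2$ for $\rho'\in\Suc(q)$.

\begin{defi}
Let $x_0$ belong to a cell. Start at time $0$ from the arc issued from $x_0$, and attach to each regular arc its successors. The pair $(F,x_0)$ is \emph{regular} if this produces finitely many arcs, all of them regular, whose closures consist of points of finite type. We then denote by $\T$ the finite set of paths $\omega:[0,\infty)\to\R^d$ obtained by following successive arcs up to an arc of type (M).
\end{defi}

\subsection{The branching probabilities}

Consider a collision, at time $t^\star$ and at $q\in\tau$, of an arc contained in $\rho$. If $\tau$ is stable at $q$, set $\pi(\tau)=1$. Otherwise consider the process in $N_\tau$
\begin{equation}\label{eq:frozen}
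dZ_s=-\nabla G_{\tau,q}(Z_{\underline s})\,ds+Q_\tau\sigma(t^\star,q)\,dB(s),
\end{equation}
where $\underline s=\lfloor s\rfloor$ in the discrete case and $\underline s=s$ in the continuous case. It does not depend on $h$. Its distribution when $Z_0=z$ is denoted by $\PP_z$.

\begin{propo}\label{propo:pi}
Almost surely, $Z_s/s$ converges to $b_{\rho'}$ for some $\rho'\in\Suc(q)$. For each $\rho'\in\Suc(q)$ and $y\in N_\rho$, the limit
\[
\pi(\rho')=\lim_{R\to\infty}\PP_{Re_{\tau\rho}+y}\big(Z_s/s\to b_{\rho'}\big)
\]
exists, is positive and does not depend on $y$.
\end{propo}

The proof is given in Section~\ref{sec:pi}. The \emph{weight} $p(\omega)$ of a path $\omega\in\T$ is the product, over its collisions, of the numbers $\pi(\rho')$ of the successors it takes. The weights are positive and sum to one. We write $p^{\rm d}$ and $p^{\rm c}$ to distinguish the discrete and continuous cases.

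\section{Main results}\label{sec:results}

\subsection{The continuous-time limit}

\begin{theo}\label{theo:1}
Let Assumptions~\ref{ass:F} and~\ref{ass:sigma} hold and let $(F,x_0)$ be regular. Let $T_h\to\infty$ satisfy $h\log T_h\to0$. If $\varsigma(t)^2\log(2+t)$ is bounded, one may also take $T_h=\infty$. Then, in the discrete case and in the continuous case, the solution of~\eqref{eq:general} has the following properties:
\begin{itemize}
\item convergence of the paths: for every sufficiently small $\epsilon>0$ and every $\omega\in\T$,
\begin{equation}\label{eq:paths}
\lim_{h\to0}\PP\Big(\sup_{t<T_h}\|\X^h(t)-\omega(t)\|\le\epsilon\Big)=p(\omega);
\end{equation}
\item uniform in time weak convergence: for every bounded continuous $\varphi:\R^d\to\R$,
\begin{equation}\label{eq:weak}
\lim_{h\to0}\ \sup_{t<T_h}\Big|\E[\varphi(\X^h(t))]-\sum_{\omega\in\T}p(\omega)\varphi(\omega(t))\Big|=0 .
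\end{equation}
\end{itemize}
\end{theo}

Adding a smooth function to $F$ does not change the faces.

\begin{theo}\label{theo:2}
Let $F$ satisfy Assumption~\ref{ass:F} and let $x_0$ belong to a cell. The set of $f\in\mathcal C_b^\infty$ such that $(F+f,x_0)$ is regular is open and dense in $\mathcal C_b^\infty$.
\end{theo}

\subsection{Inconsistency of the modified equations}

By Theorem~\ref{theo:1}, for a regular pair the modified equations predict correctly which paths the scheme may follow. They need not predict how likely these paths are.

\begin{theo}\label{theo:3}
Let $d=2$, $\sigma=\sigma_0I_2$ with $\sigma_0>0$, and $\delta\in(0,1)$. There exist a function $F$, which is the sum of $\frac12\|x\|^2$ and of a piecewise linear function, and a nonempty open set of initial values $x_0$, such that $(F,x_0)$ is regular and $\T=\{\omega_+,\omega_-\}$. The path $\omega_+$ converges to the global minimizer of $F$, the path $\omega_-$ converges to a local minimizer which is not global, and
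\[
p^{\rm c}(\omega_+)\ge1-\delta,\qquad p^{\rm d}(\omega_-)\ge1-\delta .
\]
\end{theo}

In particular, at a fixed time and for a smooth test function with values in $[0,1]$, the weak error between~\eqref{eq:scheme} and~\eqref{eq:SME} has a limit which is at least $1-2\delta$. The weights do not depend on $r^h$, so the second order correction does not help. Changing the size of the noise in~\eqref{eq:SME} does not help either: the scaling $Z_s\mapsto\alpha^2Z_{s/\alpha^2}$ shows that $p^{\rm c}$ is unchanged when $\sigma$ is multiplied by $\alpha>0$.

\begin{rem}
There is no branching at a face $\tau$ whose hyperplanes have linearly independent normals. In that case $G_{\tau,q}$ is a linear function plus $\sum_{i\ge0}a_i|\ell_i|$, the incoming ray is $\{\ell_0>0,\ \ell_i=0\ \forall i\ge1\}$, and its stability gives $a_i>0$ for $i\ge1$. By~\eqref{eq:split}, the vectors $b_{\rho'}$ with $\rho'\in\Suc(q)$ are local minimizers of $H=G_{\tau,q}+\frac12\|\cdot\|^2$. If $a_0\ge0$, then $H$ is strictly convex. If $a_0<0$, then $H=\min(H_+,H_-)$, where $H_\pm$ is strictly convex and equals $H$ on $\{\pm\ell_0\ge0\}$; the minimizer of $H_+$ is the incoming velocity, which lies in $\{\ell_0<0\}$. In both cases the successor is unique. Dependent normals occur with nested kinks, or where the weight vector of a ReLU neuron vanishes.
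\end{rem}

\section{Auxiliary results}\label{sec:aux}

Coercivity is not used in this section. The results therefore also apply when the objective function is a transverse potential on $N_\tau$, and to noise matrices of full rank.

\subsection{Face solutions}

Let $\tau(x)$ be the face containing $x$. A locally Lipschitz path is a \emph{face solution} if $x'(t)=v_{\tau(x(t))}(x(t))$ for almost every $t$. For each face $\rho$, the functions $F(x(t))$ and $F_\rho(x(t))$ agree on $\{t:x(t)\in\rho\}$. Differentiating at density points of these sets gives
\begin{equation}\label{eq:energy}
\frac{d}{dt}F(x(t))=-\|x'(t)\|^2\qquad\text{for almost every }t .
\end{equation}
By~\eqref{eq:compat}, the speed $x\mapsto\|v_{\tau(x)}(x)\|$ is lower semicontinuous.

\begin{lemma}\label{lem:limit}
Let $x_n$ and $\tilde x_n$ converge uniformly on $[0,T]$ to the same bounded path $x$. If $x_n(t)-x_n(0)+\int_0^t\nabla F(\tilde x_n(s))\,ds$ tends to $0$ uniformly, then $x$ is a face solution.
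\end{lemma}

\begin{proof}
The path $x$ is Lipschitz continuous. By~\eqref{eq:compat}, $P_\rho\nabla F$ is continuous at each point of $\rho$, where it equals $-v_\rho$. Hence $(P_\rho x)'(t)=v_\rho(x(t))$ whenever $x(t)\in\rho$. At almost every such time, $x'(t)\in L_\rho$.
\end{proof}

\begin{lemma}\label{lem:zeno}
Let $x$ be a face solution and let $x(T)$ be of finite type. There exists $\epsilon>0$ such that $x$ lies in a single face during $(T-\epsilon,T)$, and in a single face during $(T,T+\epsilon)$, whenever it is defined on these intervals.
\end{lemma}

The proof of Lemma~\ref{lem:zeno} is postponed to Appendix~\ref{app}.

\begin{lemma}\label{lem:continue}
Let $x$ be a face solution with $x(T)=q\in\tau$. Assume that, for $t\in(T,T+\epsilon)$, $x(t)$ lies in a fixed face $\rho'$ which is stable at $x(t)$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau$ is stable at $q$, then $\rho'=\tau$.
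\item If $q$ is the end point of an arc of type (R), then $\rho'$ is the face of its successor.
\item If $q$ is nondegenerate, then $\rho'\in\Suc(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right derivative of $Q_\tau x$ at $T$ is $b_{\rho'}$. Thus $b_{\rho'}\in\overline{C_{\rho'}}$ and $G_{\tau,q}(b_{\rho'})=-\|b_{\rho'}\|^2$. In cases (i) and (ii), $G_{\tau,q}\ge0$, so $b_{\rho'}=0$ and $G_{\tau,q}$ vanishes on $C_{\rho'}$. This proves (i). In case (ii) it leaves only the successor and $\tau$, and a slope of $\tau$ would become negative after $T$. In case (iii), $b_{\rho'}$ is not on the boundary of $C_{\rho'}$, and the slopes of $\rho'$ at $q$ are nonnegative and nonzero.
\end{proof}

\subsection{Walks in a transverse potential}

Fix a face $\tau$ and a point $q\in\overline\tau$ at which no slope of $\tau$ vanishes. Then $b_\rho\ne0$ for all $\rho\succ\tau$. Set $G=G_{\tau,q}$ and fix $\Lambda\ge1$. An \emph{$\eta$-walk} for $G$ is an It\^o process in $N_\tau$ such that
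\[
dZ_s=\big(-\nabla G(Z_{\underline s})+r_s\big)\,ds+a_s\,dB(s),\qquad\|r_s\|\le\eta,\qquad\Lambda^{-1}I\le a_sa_s^\star\le\Lambda I .
\]
All the estimates below are uniform over this class, and the admissible values of $\eta$ do not depend on $\Lambda$. A process satisfying such an equation up to a stopping time will always be continued afterwards with $r_s=0$ and constant $a_s$.

The main example is the following. If $q\in\tau$ and $t_0\in h\N$, then, for small $h$,
\begin{equation}\label{eq:rescale}
Z_s=h^{-1}Q_\tau\big(\X^h(t_0+hs)-q\big)
\end{equation}
is an $\eta$-walk as long as time stays bounded and $\X^h$ stays in a sufficiently small ball around $q$.

We use three standard facts on It\^o processes with bounded drift and with $a_sa_s^\star$ as above. The probability of being in a given ball at a given positive time is bounded from below, uniformly for initial values in a bounded set~\cite[Section~I.8]{Bass}. The expected time spent within distance $\delta$ of a hyperplane, up to a fixed time, is ${\rm O}(\delta)$, by the occupation times formula. Finally, the transition density of~\eqref{eq:frozen} at time one, from $z$ to $z'$, is at least $ce^{-C\|z'-z\|^2}$; see~\cite{Aronson} for the continuous case.

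Given an integer $m\ge1$, let $\E_k$ denote the conditional expectation at time $km$, and set
\[
\Delta_k=G(Z_{(k+1)m})-G(Z_{km}),\qquad D_k=\sup_{0\le s\le m}\|Z_{km+s}-Z_{km}\| .
\]
Then $|\Delta_k|\le CD_k$, and $\E_k[e^{\theta D_k}]$ is bounded for each $\theta$.

\begin{lemma}\label{lem:drift}
There exist $\eta,R_0,\theta,\theta_0>0$, $\kappa\in(0,1)$ and an integer $m$ such that every $\eta$-walk satisfies $\E_k[\Delta_k]\le-1$ on $\{\|Z_{km}\|\ge R_0\}$. Moreover, with $V_k=e^{\theta G(Z_{km})}$,
\begin{equation}\label{eq:lyap}
\E_k\big[V_{k+1}e^{\theta_0D_k}\big]\le\kappa V_k+C\,\mathbf 1_{\{\|Z_{km}\|<R_0\}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the Lipschitz constant of $G$ and let $\beta_0=\min_{\rho\succ\tau}\|b_\rho\|^2$. We claim that there exists $\eta>0$ with the following property. If two paths on $[0,1]$ satisfy
\[
\|z(0)\|\ge\ell+1,\qquad\|\tilde z(s)-z(s)\|\le2\eta,\qquad\Big\|z(s)-z(0)+\int_0^s\nabla G(\tilde z)\Big\|\le2\eta\qquad\forall~s,
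\]
then $G(z(1))-G(z(0))\le-\beta_0/2$.

Otherwise, take counterexamples $z_n$ with $\eta_n\to0$. Along a subsequence, the equation of each hyperplane of $N_\tau$, evaluated at $z_n(0)$, has a limit in $[-\infty,\infty]$. Let $\zeta_n$ be the projection of $z_n(0)$ on the intersection of the hyperplanes for which this limit is finite. Then $z_n(0)-\zeta_n$ is bounded. For large $n$, the point $\zeta_n$ lies in a fixed cone $C_\rho$, and both paths lie in $\St(C_\rho)$.

Let $\hat G$ be the right-hand side of~\eqref{eq:split}. Its gradient is invariant under translation by $\zeta_n$. By Ascoli's theorem and Lemma~\ref{lem:limit}, a subsequence of $z_n-\zeta_n$ converges to a face solution for $\hat G$. Its velocities are among the $b_{\rho'}$ with $\rho'\succeq\rho$, and it avoids the origin if $\rho=\tau$. By~\eqref{eq:energy}, $\hat G$ decreases along it by at least $\beta_0$. This contradiction proves the claim.

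Apply the claim to $z(s)=Z_{km+ms}/m$, with $R_0=(\ell+1)m$. On $\{\|Z_{km}\|\ge R_0\}$, its hypotheses hold with a conditional probability tending to one when $m\to\infty$, and $\Delta_k/m$ is bounded in $L^2$. Hence $\E_k[\Delta_k]\le-1$ on this event, for a fixed large $m$. It follows that $\E_k[e^{\theta\Delta_k}]\le1-\theta+C\theta^2$ there. Choosing $\theta$ and then $\theta_0$ small gives~\eqref{eq:lyap}.
\end{proof}

\begin{lemma}\label{lem:escape}
Assume that a slope of $\tau$ is negative at $q$. With $\eta$ and $m$ as in Lemma~\ref{lem:drift}, the probability that $G(Z_{km})\le G(Z_0)-k/2$ tends to one when $k\to\infty$, uniformly in $Z_0$.
\end{lemma}

\begin{proof}
The function $G$ is unbounded from below. Therefore, if $\|Z_{km}\|<R_0$, one has $V_{k+1}\le\frac12\min_{\|z\|\le R_0}e^{\theta G(z)}$ with conditional probability at least some $p_0>0$. By~\eqref{eq:lyap}, $V$ is then a supermartingale until the next visit of the ball of radius $R_0$. That visit thus has probability at most $1/2$. So the number $J$ of indices $k$ with $\|Z_{km}\|<R_0$ satisfies $\E[J]\le2/p_0$. It remains to write
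\[
G(Z_{km})-G(Z_0)\le-k+CJ+\sum_{j<k}\big(\Delta_j-\E_j[\Delta_j]\big),
\]
where the last sum has variance ${\rm O}(k)$.
\end{proof}

The next lemma describes how a walk leaves the origin along a stable face, and how it arrives along a stable ray.

\begin{lemma}\label{lem:stable}
Let $\rho\succ\tau$ be stable at $q$.
\begin{enumerate}[label=(\roman*)]
\item Assume that $b_\rho\in C_\rho$. For every small $\epsilon>0$, there exist $\eta,\epsilon'>0$ such that an $\eta$-walk with $\|Z_0-nb_\rho\|\le\epsilon'n$ satisfies
\[
\|Z_s-(n+s)b_\rho\|\le\epsilon(n+s),\qquad\forall~s\ge0,
\]
with a probability tending to one when $n\to\infty$.
\item Assume that $\rho$ is a wall of $\tau$ with $\lambda_{\tau\rho}(q)>0$, and let $e=e_{\tau\rho}$. There exist $\eta,c,C>0$ and an integer $m$ such that the following holds. Set
\[
\Gamma_R=\{\xi e+y:\ \xi\ge R,\ y\in N_\rho,\ \|y\|\le c\xi\},\qquad\Theta_R=\inf\{s\in m\N:\langle Z_s,e\rangle\le R\}.
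\]
If $Z$ is an $\eta$-walk with $Z_0\in\Gamma_{2R}$ and if $1\le A\le cR$, then with probability at least $1-Ce^{-cA}$,
\[
\Theta_R<\infty,\qquad\|Z_{\Theta_R}-Re\|\le A,\qquad G(Z_s)>0\quad\forall~s\le\Theta_R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After the first exit from $\St(C_\rho)$, continue the walk with $G$ replaced by the right-hand side of~\eqref{eq:split}. On the events constructed below there is no exit during the relevant time interval, so it suffices to study this modified process. Its component $Y=Q_\rho Z$ is an $\eta$-walk for $G_{\rho,q}$, and $Z-Y$ has a drift within $\eta$ of $b_\rho$.

We apply Lemma~\ref{lem:drift} to $Y$. Thus $V_k=e^{\theta G_{\rho,q}(Y_{km})}$, and $\log V_k$ is comparable with $\|Y_{km}\|$ by stability. After decreasing $\theta_0$, the inequality~\eqref{eq:lyap} holds with $D_k$ the oscillation of the whole process $Z$. If $\rho$ is a cell, then $Y=0$ and this inequality is trivial.

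(i) By~\eqref{eq:lyap}, $\E[V_k]\le e^{C\epsilon'n}+C$. Markov's inequality gives
\[
\sum_{k\ge0}\PP\Big(\|Y_{km}\|+D_k>\frac\epsilon2(n+km)\Big)\le Ce^{C\epsilon'n}\sum_{k\ge0}e^{-c\epsilon(n+km)},
\]
which tends to $0$ if $\epsilon'$ is small. The martingale part of $Z_s-Y_s$, divided by $n+s$, tends to $0$ in probability uniformly in $s$, by Doob's inequality on dyadic intervals. The assertion follows if $\eta,\epsilon'\le\epsilon/4$. For small $\epsilon$, the region it describes lies in $\St(C_\rho)$.

(ii) Fix $\epsilon\le1/2$ such that the closed ball of center $e$ and radius $\epsilon$ lies in $\St(C_\rho)\cap\{G>0\}$. Set $\xi_k=\langle Z_{km},e\rangle$ and $w_k=e^{-\theta_1|\xi_k-R|}$, where $\theta_1\le\theta_0$ is small compared with $\epsilon$. For small $\eta$, the drift of $\langle Z,e\rangle$ is at most $-\lambda_{\tau\rho}(q)/2$. Hence $\xi_k\to-\infty$, and the expected number of visits of $(\xi_k)$ to a unit interval is bounded. So $\sum_k\E[w_k]\le C$. Since $w_{k+1}\le w_ke^{\theta_0D_k}$, the inequality~\eqref{eq:lyap} gives
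\[
\E_k[V_{k+1}w_{k+1}]\le\kappa V_kw_k+Cw_k .
\]
If $c$ is small, then $V_0w_0\le1$ on $\Gamma_{2R}$. Summing over $k$ yields $\sum_k\E[(V_k+e^{D_k})w_k]\le C$. By Markov's inequality, with probability at least $1-Ce^{-cA}$,
\begin{equation}\label{eq:funnel}
\|Y_{km}\|+D_k\le A/4+\epsilon|\xi_k-R|,\qquad\forall~k\ge0.
\end{equation}
For $km<\Theta_R$ the right-hand side is at most $\epsilon\xi_k$. The walk therefore stays in $\St(C_\rho)\cap\{G>0\}$ until $\Theta_R$. For the last such $k$ one has $\xi_k-R\le D_k$. Then~\eqref{eq:funnel} gives $\xi_k-R\le A/2$ and $\|Y_{km}\|+D_k\le A/2$, which proves that $\|Z_{\Theta_R}-Re\|\le A$.
\end{proof}

\subsection{Limit points are steepest descent paths}

\begin{propo}\label{propo:support}
Let $\X^h$ solve~\eqref{eq:general}, with bounded coefficients and convergent initial values. When $h\to0$, its distributions on $\mathcal C([0,\infty);\R^d)$ are tight. Under any limit point, the path is almost surely a face solution with the following property. Every compact time interval on which it visits only points of finite type splits into finitely many subintervals, in the interior of which the path lies in one face, stable at all the points visited.
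\end{propo}

\begin{proof}
The drift is bounded and the martingale part tends to $0$. This gives tightness, and Lemma~\ref{lem:limit} with Skorokhod's representation shows that limits are face solutions. By Lemma~\ref{lem:zeno}, a compact interval as in the statement splits into finitely many pieces, on each of which the path is an integral curve of some $v_\tau$. Along such a piece the slopes of $\tau$ have zeros of finite order, hence finitely many zeros. It remains to exclude that the path spends an interval of time at points $q\in\tau$ where all the slopes of $\tau$ are nonzero and one is negative.

Such a point is the center of an open ball $O$ in which~\eqref{eq:rescale} is an $\eta$-walk, with $\eta$ as in Lemma~\ref{lem:drift}. Let $t_1<t_2$ be rational numbers. By Lemma~\ref{lem:escape}, the open set of paths
\[
\Big\{x:\ x(t)\in O\ \text{ and }\ |G_{\tau,q}(Q_\tau(x(t)-q))|<\frac{t_2-t_1}{8m}\quad\forall~t\in[t_1,t_2]\Big\}
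\]
has a probability that tends to $0$ with $h$. It is thus negligible for every limit point, and it contains all the paths which lie in $\tau\cap O$ during $[t_1,t_2]$. Countably many balls $O$ cover the points $q$ under consideration, which concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{theo:1}}\label{sec:proof1}

Proposition~\ref{propo:support} will show that limit points are carried by $\T$. To identify their weights, we follow a collision at the scale $h$. The process arrives along a stable ray and forgets its past, behaves like~\eqref{eq:frozen} during a bounded number of steps, and is then captured by a successor.

\subsection{Proof of Proposition~\ref{propo:pi}}\label{sec:pi}

The process $t\mapsto Z_{nt}/n$ solves~\eqref{eq:general} with $h=1/n$ and with objective function $G_{\tau,q}$, whose slopes are nonzero constants. Let the initial values $Z_0$ stay bounded. By Proposition~\ref{propo:support} and Lemma~\ref{lem:continue}, (iii) and (i), every limit point is carried by the paths $t\mapsto tb_{\rho'}$ with $\rho'\in\Suc(q)$. Thus the distance from $Z_n/n$ to the set of these vectors tends to $0$ in probability, uniformly for bounded $Z_0$.

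Since $Z$ is an $\eta$-walk for every $\eta$, Lemma~\ref{lem:stable}(i) applies with every small $\epsilon$. It follows that $Z_s/s$ converges almost surely to one of the $b_{\rho'}$, and that the limit is the one closest to $Z_n/n$ with probability tending to one. Fix $\rho'\in\Suc(q)$ and set $u(z)=\PP_z(Z_s/s\to b_{\rho'})$. We have proved that, for small $\epsilon'>0$,
\begin{equation}\label{eq:un}
\PP_z\big(\|Z_n-nb_{\rho'}\|<\epsilon'n\big)\underset{n\to\infty}\longrightarrow u(z)\qquad\text{uniformly on bounded sets.}
\end{equation}

We now use Lemma~\ref{lem:stable}(ii) for the incoming face $\rho$. For $z\in\Gamma_{2R}$, let $\mu_z$ be the distribution of $Z_{\Theta_R+1}$ on $\{\Theta_R<\infty\}$. Taking $A=\sqrt R$ shows that $\mu_z(\Gamma_{R/2})\to1$ when $R\to\infty$, uniformly in $z$. Next take a fixed $A$ with $Ce^{-cA}\le1/2$. The lower bound on the transition density shows that $\mu_z$ dominates $\alpha$ times the uniform distribution on the unit ball around $Re$, where $\alpha>0$ depends neither on $z$ nor on large $R$. By the strong Markov property,
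\[
\operatorname{osc}_{\Gamma_{2R}}u\le(1-\alpha)\operatorname{osc}_{\Gamma_{R/2}}u+o(1).
\]
The oscillation on $\Gamma_R$ is nonincreasing in $R$, so it tends to $0$. Hence there is a number $\pi(\rho')$ such that
\begin{equation}\label{eq:osc}
\sup_{z\in\Gamma_R}|u(z)-\pi(\rho')|\underset{R\to\infty}\longrightarrow0 .
\end{equation}
Finally, by Lemma~\ref{lem:stable}(i) and the lower bound on the density, $u$ is bounded away from $0$ on bounded sets. Applying Lemma~\ref{lem:stable}(ii) with fixed $A$ and $R$ gives $\pi(\rho')>0$. \qed

\subsection{Identification of the limit}

\begin{lemma}\label{lem:freeze}
Fix an integer $n\ge1$ and a ball $D\subset N_\tau$. Let $Z^j$ be $\eta$-walks for $G_{\tau,q}$ with bounded initial values $z_j$, which lie off the hyperplanes in the discrete case. Assume that $\sup_{s\le n}\big(\|r_s^j\|+\|a_s^j-Q_\tau\sigma(t^\star,q)\|\big)\to0$ in probability. Then $\PP(Z_n^j\in D)-\PP_{z_j}(Z_n\in D)\to0$.
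\end{lemma}

\begin{proof}
In the discrete case, drive~\eqref{eq:frozen} by the same Wiener process as $Z^j$. At positive integer times it has a bounded density. By induction on the number of steps, the difference of the two processes tends to $0$ in probability, and they lie in the same cell with probability tending to one.

In the continuous case we may assume that $z_j\to z$. Both sequences of processes are tight, and they spend little time near the hyperplanes, away from which $\nabla G_{\tau,q}$ is locally constant. Their limit points therefore solve~\eqref{eq:frozen} with initial value $z$. By Girsanov's theorem, this solution is unique in distribution and has a density at time $n$.
\end{proof}

\begin{propo}\label{propo:finite}
If $(F,x_0)$ is regular, the distribution of $\X^h$ on $\mathcal C([0,\infty);\R^d)$ converges to $\sum_{\omega\in\T}p(\omega)\delta_\omega$.
\end{propo}

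\begin{proof}
Let $\QQ$ be a limit point. We work along the corresponding subsequence.

\emph{Step 1: $\QQ$ is carried by $\T$.} Consider a path with the properties given by Proposition~\ref{propo:support}. Suppose that there is a largest finite time $T$ up to which it agrees with an element of $\T$. Its value at $T$ is of finite type, so that Lemma~\ref{lem:continue} applies. It shows that the path continues along the current arc or along a successor, which is a contradiction.

\emph{Step 2: localization near a collision.} Consider an arc in $\rho$ which ends at time $t^\star$ by a collision at $q\in\tau$, with $\tau$ not stable at $q$. Let $\mathcal A\subset\T$ be the set of paths using this arc, and let $\mathcal A_{\rho'}$ be the set of those which continue in $\rho'\in\Suc(q)$. The numbers $\pi(\rho')$ sum to one. It therefore suffices to prove, when $\QQ(\mathcal A)>0$, that
\begin{equation}\label{eq:goal}
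\QQ(\mathcal A_{\rho'}\mid\mathcal A)\ge\pi(\rho').
\end{equation}
Choose $\epsilon>0$ so small that the vectors $b_{\rho'}$, $\rho'\in\Suc(q)$, are more than $3\epsilon$ apart, and that $G_{\tau,q}<0$ within distance $2\epsilon$ of each of them. Take $\eta$ and $\epsilon'$ as in Lemma~\ref{lem:stable}, and an open ball $O$ around $q$ in which~\eqref{eq:rescale} is an $\eta$-walk. Choose $\delta>0$ smaller than the duration of the arc and such that, on $[t^\star-\delta,t^\star+\delta]$, the paths of $\mathcal A$ stay in $O$ and meet $\aff\tau$ only at time $t^\star$. We also require that
\begin{equation}\label{eq:secant}
\|\delta^{-1}Q_\tau(\omega(t^\star+\delta)-q)-b_{\rho'}\|<\epsilon,\qquad\forall~\rho'\in\Suc(q),\ \omega\in\mathcal A_{\rho'} .
\end{equation}

Let $t_0$ be the first grid time after $t^\star-\delta$. Condition on the event that, up to time $t_0$, the process stays within a small fixed distance of the common part of the paths of $\mathcal A$. The conditional distribution converges to $\QQ(\cdot\mid\mathcal A)$. Let $Z$ be the walk~\eqref{eq:rescale}, continued as an $\eta$-walk after time $t^\star+\delta$ or after $\X^h$ leaves $O$. With probability tending to one, \eqref{eq:rescale} holds up to time $t^\star+\delta$. Since the paths of $\mathcal A$ are in $\rho$ at time $t^\star-\delta$, one also has $Z_0\in\Gamma_{2R}$ with probability tending to one, for any fixed $R$.

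\emph{Step 3: arrival and departure.} In this step, $o(1)$ refers to the successive limits $h\to0$, $n\to\infty$, $R\to\infty$ and $A\to\infty$. By Lemma~\ref{lem:stable}(ii) and~\eqref{eq:osc}, with probability $1-o(1)$,
\[
\|Z_{\Theta_R}-Re\|\le A,\qquad u(Z_{\Theta_R})=\pi(\rho')+o(1),
\]
and $G_{\tau,q}(Z)$ is positive until $\Theta_R$. By~\eqref{eq:secant}, the time $t_0+h\Theta_R$ then precedes $t^\star+\delta$, except on an event whose probability tends to $0$. At that time the process is within distance ${\rm O}(h)$ of $\aff\tau$. By the choice of $\delta$, this time and this position converge in probability to $t^\star$ and $q$.

We can thus apply Lemma~\ref{lem:freeze} conditionally at time $\Theta_R$. Together with~\eqref{eq:un}, it gives
\[
\PP\big(\|Z_{\Theta_R+n}-nb_{\rho'}\|<\epsilon'n\big)\ge\pi(\rho')-o(1).
\]
By Lemma~\ref{lem:stable}(i), with probability at least $\pi(\rho')-o(1)$ one has $\|Z_{\Theta_R+s}-sb_{\rho'}\|\le\epsilon s$ for all $s\ge n$, and hence
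\[
\|\delta^{-1}Q_\tau(\X^h(t^\star+\delta)-q)-b_{\rho'}\|\le2\epsilon .
\]
By~\eqref{eq:secant}, only the paths of $\mathcal A_{\rho'}$ satisfy this closed condition in $\mathcal A$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:1}}

Let $\omega\in\T$ converge to $x^\star\in\rho$, as in (M). For $z\in\rho$ near $x^\star$ and small $y\in N_\rho$, one has $F(z+y)=F_\rho(z)+G_{\rho,z}(y)+{\rm O}(\|y\|^2)$. Thus $x^\star$ is a strict local minimizer. The speed is positive in a punctured neighborhood of $x^\star$: on $\rho$ because the Hessian is invertible, and elsewhere because the slopes are positive.

Given a small $\epsilon$, let $D$ be the closed ball of center $x^\star$ and radius $\epsilon/2$. Choose $\alpha>0$ such that $W=\{x\in D:F(x)\le F(x^\star)+\alpha\}$ lies in the interior of $D$. By~\eqref{eq:energy}, face solutions issued from $W$ stay in $W$. By lower semicontinuity of the speed, there is a time $T_1$ after which they all satisfy $F\le F(x^\star)+\alpha/2$.

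Lemma~\ref{lem:limit} and compactness then provide $\eta>0$ with the following property, for small $h$. If $\X^h(t)\in W$, and if the martingale part of~\eqref{eq:general} oscillates by at most $\eta$ on $[t-h,t+T_1]$, then $\X^h$ stays in $D$ during $[t,t+T_1]$ and $\X^h(t+T_1)\in W$. By the exponential martingale inequality, the oscillation exceeds $\eta$ with probability at most
\[
C\exp\Big(-\frac{c}{h\sup_{s\ge t-1}\varsigma(s)^2}\Big).
\]
Fix $T\ge1$ such that $\omega$ lies in the interior of $W$ from time $T$ on, and sum this bound over the times $t=T+kT_1<T_h$. The sum is at most $CT_he^{-c/h}$. If $\varsigma(t)^2\log(2+t)$ is bounded, it is also at most $C\sum_{k\ge0}(2+kT_1)^{-c/h}$. In both situations it tends to $0$.

Applying Proposition~\ref{propo:finite} on $[0,T]$, we find that the lower limit of the probability in~\eqref{eq:paths} is at least $p(\omega)$. For small $\epsilon$ these events are disjoint, and the weights sum to one. This proves~\eqref{eq:paths}. Since $\varphi$ is uniformly continuous on bounded sets, \eqref{eq:weak} follows. \qed

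\section{Proof of Theorem~\ref{theo:2}}\label{sec:proof2}

We make the arcs regular one generation at a time, and then use Lemma~\ref{lem:zeno} to show that the tree is finite. All the arcs for $F+f$ lie in the compact set $K_f=\{F+f\le(F+f)(x_0)\}$. Let $\mathcal R_0$ be the set of $f\in\mathcal C_b^\infty$ such that $\nabla(F+f)(x_0)\ne0$ and every point of $K_f$ is of finite type. Let $\mathcal R_n\subset\mathcal R_0$ be the set of $f$ for which all the arcs of the first $n$ generations are regular. For $f\in\mathcal R_n$, the arcs of the first $n+1$ generations are nonconstant unless their face is a point, and $F+f$ decreases strictly along the nonconstant ones.

\subsection{Openness}

The set $\mathcal R_0$ is open by compactness. A regular arc either enters the basin of a hyperbolic sink, or ends at a transversal zero of one smooth function while all the other constraints are strict. It starts inside its face, or with a velocity in the open cone of that face, or tangentially with a positive normal acceleration. By the implicit function theorem these properties persist under small perturbations, and the end points depend continuously on $f$. The sets $\Suc(q)$ do not change, since at a nondegenerate point no slope vanishes and no $b_{\rho'}$ is on the boundary of $C_{\rho'}$.

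By induction, $\mathcal R_n$ is open, and the list of faces of the arcs of generation $n+1$ is locally constant on it. For the same reasons, the set of $f$ for which $(F+f,x_0)$ is regular is open.

\subsection{Density}

\begin{lemma}\label{lem:sard}
For almost every polynomial $P$ of degree at most $d$, the function $F+P$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item every point is of finite type;
\item for every face $\tau$, the Hessian of $F_\tau+P$ is invertible at its critical points;
\item the degenerate points of each face form a null subset of it, which is empty if the face is a point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be a wall of $\tau$, let $k=\dim\tau$ and let $q\in\tau$. Adding $\langle e_{\tau\rho},x-q\rangle\tilde P(P_\tau x)$, with $\deg\tilde P\le k$, leaves $v_\tau$ unchanged and adds $\tilde P\circ P_\tau$ to $\lambda_{\tau\rho}$. Use the powers of an affine form which vanishes at $x$ and has a nonzero derivative along $v_\tau(x)$. They show that $(x,P)\mapsto(\mathcal L_\tau^j\lambda_{\tau\rho}(x))_{0\le j\le k}$ is a submersion on $\{v_\tau\ne0\}$. The map $(x,P)\mapsto(v_\tau(x),\lambda_{\tau\rho}(x))$ is a submersion as well. Both zero sets have codimension $k+1$, and $x$ ranges over a space of dimension $k$. Their projections on the space of polynomials are therefore null, which proves (i).

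Property (ii) follows from Sard's theorem by varying the linear part of $P$. Varying the linear part also shifts each slope by a constant, and only countably many level sets of a function have positive measure. This gives (iii).
\end{proof}

Multiplying a small polynomial by a cutoff function equal to one on a large ball, we see that $\mathcal R_0$ is dense.

\begin{lemma}\label{lem:dense}
For every $n\ge0$, the set $\mathcal R_{n+1}$ is dense in $\mathcal R_n$.
\end{lemma}

\begin{proof}
By openness, it suffices to make one given arc of generation $n+1$ regular by an arbitrarily small perturbation. We write $F$ for the current objective function, and we may assume that the conclusions of Lemma~\ref{lem:sard} hold on a large ball. Let the arc $x(t)$ lie in $\rho$ and start at $q$. If $\rho$ is a point, the arc is regular. Otherwise, fix two times $t_1<t_2$ shortly after its start. Its ancestors lie in $\{F\ge F(q)\}$, and the perturbations below vanish near them.

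\emph{Step 1: tangential perturbation.} In this step stability is ignored. Call a point of $\rho\cap\{F<F(q)\}$ good if its orbit under $v_\rho$ either leaves $\rho$ at a point as in (C), or converges to a point of $\rho$ with positive definite Hessian.

Almost every point is good. Indeed, the forbidden exit points form a null subset of the boundary of $\rho$, so the orbits through them cover a null set. An orbit that never leaves $\rho$ converges to a critical point of $F_\rho$ in $\overline\rho$. This point is not on the boundary: the velocity and a slope of the face containing it would both vanish there, in contradiction with finite type. Finally, the stable manifolds of the critical points which are not minimizers are null.

Let $D$ be a small ball around $x(t_1)$, on the closure of which $F(x(t_2))<F<F(q)$. Let $x^\psi$ be the solution obtained after adding a smooth function $\psi$ supported in $D$. We claim that the differential of $(\psi,t)\mapsto x^\psi(t)$ at $(0,t_2)$ maps onto $L_\rho$. Suppose that $\zeta(t_2)\in L_\rho$ is orthogonal to its range, and let $\zeta(t)$ solve the adjoint linearized equation. Then
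\[
\langle\zeta(t),x'(t)\rangle=0\quad\forall~t,\qquad\int\langle\zeta(t),\nabla\psi(x(t))\rangle\,dt=0\quad\forall~\psi .
\]
Since $\zeta$ is normal to the embedded curve $x$, there is a function $\psi$ with $\nabla\psi(x(t))=\chi(t)\zeta(t)$, where $\chi\ge0$ is a bump function at $t_1$. Hence $\zeta=0$, which proves the claim.

It follows that $x^\psi(t)$ is good for some arbitrarily small $\psi$ and some $t$ close to $t_2$. The subsequent orbit avoids $D$, because $F$ decreases along it. We replace $F$ by $F+\psi$.

\emph{Step 2: normal perturbation.} Add $\chi(x)\langle a,x-q\rangle$, where $a\in N_\rho$ is small, and where the cutoff function $\chi$ vanishes near the ancestors and equals one near the closure of the orbit after $t_2$. This does not change the orbit, and for small $a$ it preserves the conclusion of Step 1. Let $\lambda_i$ be the slopes of $\rho$ and $e_i$ the corresponding unit vectors. The slopes remain positive until $t_2$, and afterwards they become $\lambda_i(x(t))+\langle a,e_i\rangle$.

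By Sard's theorem, for almost every $a$ these functions have only simple zeros, and they do not vanish at the exit point or at the limit point. The first zero of the $i$th function is strictly increasing in $\langle a,e_i\rangle$ as long as it exists. Moving $a$ in the direction $e_i-e_j$ increases $\langle a,e_i\rangle$ and decreases $\langle a,e_j\rangle$. On each line with this direction, the first zeros of the two functions therefore coincide at most once. By Fubini's theorem, the first zeros are distinct for almost every $a$. For such $a$ the arc is of type (R) if a slope vanishes, and of type (C) or (M) otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:2}}

By Baire's theorem, $\bigcap_n\mathcal R_n$ is dense. Let $f$ belong to it. It remains to show that the tree of $F+f$ is finite. If it is not, K\"onig's lemma provides an infinite sequence of successive arcs. They form a face solution $x$ in $K_f$, with junction times $t_j$ increasing to some $T\le\infty$. The path does not lie in a single face in any neighborhood of $t_j$.

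If $T<\infty$, then $x$ extends continuously to $T$, and this contradicts Lemma~\ref{lem:zeno}.

If $T=\infty$, then $\int_0^\infty\|x'\|^2<\infty$ by~\eqref{eq:energy}. Along a subsequence, $x(t_j+\cdot)$ converges uniformly on $[-1,1]$ to a point $q$, in a face $\tau$. By lower semicontinuity of the speed, $v_\tau(q)=0$. Finite type then implies that no slope of $\tau$ vanishes at $q$, so that $b_\rho\ne0$ for all $\rho\succ\tau$. Set $y=Q_\tau(x-q)$. For large $j$, at almost every time of $[t_j-1,t_j+1]$ where $y\ne0$,
\[
\|x'\|\ge c,\qquad\frac d{dt}G_{\tau,q}(y)\le-c .
\]
The first inequality shows that $y$ vanishes somewhere on each side of $t_j$. The second one then shows that $y=0$ in between. Thus $x$ lies in $\tau$ near $t_j$, which is a contradiction. \qed

\section{Proof of Theorem~\ref{theo:3}}\label{sec:proof3}

We use a valley with one very steep side, which abruptly turns into a ridge. The diffusion stays near the bottom of the valley, and falls on the steeper side of the ridge. The scheme is repeatedly thrown far up the gentler side of the valley, and falls on the other side.

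\subsection{The objective function}

Write $x=(\xi,y)$. For parameters $M>1$ and $\beta>0$, set
\begin{gather*}
\psi_0(y)=\max(M^2y,-My),\qquad\psi_1(y)=\min(-My,y),\\
G(\xi,y)=-\beta\xi+\max\big(\psi_0(y)-\max(\xi,0),\ \psi_1(y)\big),\qquad F(x)=G(x)+\tfrac12\|x\|^2 .
\end{gather*}
The faces are defined by the lines $\xi=0$, $y=0$, $\xi=(M^2+M)y$ and $\xi=-(M+1)y$. One has $G=-\beta\xi+\psi_0(y)$ for $\xi\le0$, and $G=-\beta\xi+\psi_1(y)$ in the wedge $\mathcal W=\{\psi_0(y)-\psi_1(y)<\xi\}$, which contains $\{2M^2|y|<\xi\}$. On each cell, the first component of $-\nabla G$ is $\beta$ or $\beta+1$, and the second one belongs to $\{-M^2,M,-1\}$.

Fix $M$ and take $\beta$ large. Then no gradient of $G$ is parallel to one of the four lines, and $G$ does not vanish on any of the eight rays. The quadratic term does not contribute to the slopes. All points are therefore nondegenerate, and the transverse potential at the origin is $G$.

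On the rays with $\xi\le0$ one has $G>0$, so their velocities point towards the origin. The ray $\{y=0,\ \xi>0\}$ has negative slopes, and each oblique ray with $\xi>0$ has slopes of opposite signs. The velocity of every cell lies in $\mathcal W$. Hence $\Suc(0)$ consists of the two cells of $\mathcal W$, with velocities
\[
b_+=(\beta,M),\qquad b_-=(\beta,-1).
\]

Let $x_0$ be close to $(-1,0)$, with positive second component. The first arc collides with the negative $\xi$-axis, which is stable. The second arc follows this axis to the origin. Its successors are $t\mapsto(1-e^{-t})b_\pm$, which are of type (M). Thus $(F,x_0)$ is regular, with two paths $\omega_\pm$ converging to $b_\pm$. The function $F$ is bounded from below by $-\beta\xi+\psi_1(y)+\frac12\|x\|^2$, with equality in $\mathcal W$. So $b_+$ is its unique global minimizer.

\subsection{Reduction to dimension one}

For $i\in\{0,1\}$, consider the real process
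\begin{equation}\label{eq:1d}
dY_s=-\psi_i'(Y_{\underline s})\,ds+\sigma_0\,dB_2(s),
\end{equation}
observed at integer times in the discrete case. For $i=0$, it has an invariant distribution $\nu$ with exponential moments, by~\eqref{eq:lyap}, the lower bound on its transition density and the Foster--Lyapunov criterion~\cite{MT}. For $i=1$, let $u_+(y)$ be the probability that it tends to $+\infty$ when started from $y$. Neither $\nu$ nor $u_+$ depends on $\beta$.

\begin{lemma}\label{lem:reduce}
In the discrete case and in the continuous case, $p(\omega_+)\to\int u_+\,d\nu$ when $\beta\to\infty$.
\end{lemma}

\begin{proof}
Start the solution $Z=(\xi,Y)$ of~\eqref{eq:frozen} with $\xi_0=-R$ and with $Y_0$ distributed according to $\nu$. By Proposition~\ref{propo:pi} and dominated convergence, $p(\omega_+)=\lim_{R\to\infty}\PP(Y_s\to+\infty)$.

Let $S$ be the first time, an integer in the discrete case, at which $\xi\ge0$. Until $S$, the process $\xi_s=-R+\beta s+\sigma_0B_1(s)$ is independent of $Y$, which solves~\eqref{eq:1d} with $i=0$. Hence $Y_S$ has distribution $\nu$. With $\tilde B=B(S+\cdot)-B(S)$, one has
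\begin{equation}\label{eq:after}
\xi_{S+s}\ge\xi_S+\beta s-\sigma_0\|\tilde B(s)\|,\qquad|Y_{S+s}-Y_S|\le M^2s+\sigma_0\|\tilde B(s)\| .
\end{equation}

In the discrete case, $\PP(\xi_S\le A)$ is at most the expected number of visits to $[0,A]$ of the random walk $-R+\beta n+\sigma_0B_1(n)$. By the renewal theorem~\cite[Section~XI.9]{Feller}, this number tends to $A/\beta$ when $R\to\infty$. Let $R$, then $\beta$, then $A$ tend to infinity. By~\eqref{eq:after}, with probability tending to one, $Z$ stays in $\mathcal W$ from time $S$ on. On this event $Y$ solves~\eqref{eq:1d} with $i=1$ after $S$, and the assertion follows.

In the continuous case, fix $\epsilon>0$. By~\eqref{eq:after}, $Z$ stays in $\mathcal W$ from time $S+\epsilon$ on, with probability tending to one when $\beta\to\infty$. Moreover $Y_{S+\epsilon}-Y_S\to0$ in probability when $\epsilon\to0$, uniformly in $\beta$ and $R$. The assertion follows from the continuity of $u_+$.
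\end{proof}

\subsection{Proof of Theorem~\ref{theo:3}}

In the continuous case, $\nu$ has a density proportional to $e^{-2\psi_0/\sigma_0^2}$, and $u_+'$ is proportional to $e^{2\psi_1/\sigma_0^2}$. Hence $u_+(y)=\frac M{M+1}e^{2y/\sigma_0^2}$ for $y\le0$, and $u_+(y)\ge\frac M{M+1}$ for $y\ge0$. The mean of $e^{2y/\sigma_0^2}$ under $\nu(\cdot\mid y<0)$ is $\frac M{M+1}$. Therefore
\begin{equation}\label{eq:cont}
\int u_+\,d\nu\ge\Big(\frac M{M+1}\Big)^2 .
\end{equation}

In the discrete case, the drift is $-M^2$ for $y>0$ and $M$ for $y<0$. It has mean zero under $\nu$, so $\nu((0,\infty))=M/(M^2+M)$. The two values of the drift are congruent modulo $M^2+M$. The chain thus projects to a random walk with Gaussian increments on the circle of that length, whose only invariant distribution is uniform. It follows that the density of $\nu$ is at most $1/(M^2+M)$. For $i=1$, the sequence $e^{2Y_n/\sigma_0^2}$ is a martingale until $Y_n$ becomes nonnegative, so $u_+(y)\le e^{2y/\sigma_0^2}$ for $y<0$. Therefore
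\begin{equation}\label{eq:disc}
\int u_+\,d\nu\le\frac{M+\sigma_0^2/2}{M^2+M}.
\end{equation}

Choose $M$ such that the right-hand side of~\eqref{eq:cont} exceeds $1-\delta$ and that of~\eqref{eq:disc} is less than $\delta$. By Lemma~\ref{lem:reduce}, the theorem holds for all sufficiently large $\beta$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:zeno}}\label{app}

Reversing time turns a face solution for $F$ into a face solution for $-F$, and finite type is the same for both functions. It thus suffices to treat the left of $T$. Let $q=x(T)$. Among the faces $\tau$ such that $q\in\overline\tau$ and $x(T-s)\in\St(\tau)$ for all small $s>0$, choose one of maximal dimension. The face containing $q$ is admissible. Write
\[
x(T-s)=z(s)+y(s),\qquad z(s)\in\aff\tau,\quad y(s)\in N_\tau,\qquad M(s)=\max_{[0,s]}\|y\| .
\]
We prove that $y=0$ near $s=0$. Throughout the proof $s$ is small.

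\emph{Step 1: energy estimates.} Let $\bar z$ solve $\bar z'=-v_\tau(\bar z)$ with $\bar z(0)=q$. By~\eqref{eq:compat}, one has $z'=-v_\tau(z)+{\rm O}(\|y\|)$, so $\|z-\bar z\|\le CsM(s)$. For $\rho\succeq\tau$, set $g_\rho(s)=-Q_\tau v_\rho(\bar z(s))$. Let $\rho(s)$ be the face containing $x(T-s)$, and let $g(s)=g_{\rho(s)}(s)$. Then
\[
y'=g+{\rm O}(M)\qquad\text{almost everywhere.}
\]
One has $g_\tau=0$, and we set $k_\tau=\infty$. If $\rho\succ\tau$, one component of $g_\rho$ is a slope of $\tau$ evaluated along $\bar z$. By finite type, there are an integer $k_\rho\ge0$ and a vector $a_\rho\ne0$ such that
\begin{equation}\label{eq:order}
g_\rho(s)=s^{k_\rho}(a_\rho+{\rm O}(s)),\qquad sg_\rho'(s)=k_\rho g_\rho(s)+{\rm O}(s^{k_\rho+1}).
\end{equation}
The function $E=\langle g,y\rangle$ is Lipschitz continuous by~\eqref{eq:compat}. Almost everywhere on $\{\rho(s)=\rho\}$,
\begin{equation}\label{eq:E}
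E'=\|g\|^2+\langle g_\rho',y\rangle+{\rm O}(\|g\|M)=\|g\|^2+{\rm O}(\|g\|M/s).
\end{equation}
Multiply~\eqref{eq:E} by the square of a cutoff function supported in $[s/4,2s]$ and equal to one on $[s/2,s]$. Integrating by parts, and using $|E|\le\|g\|M$ and the Cauchy--Schwarz inequality, we obtain $\int_{s/2}^s\|g\|^2\le CM(2s)^2/s$.

Let $A_j=\{s:k_{\rho(s)}<j\}$. On this set $\|g\|\ge cs^{j-1}$. Therefore
\begin{equation}\label{eq:A}
\int_{A_j\cap[s/2,s]}\|g\|\le Cs^{-j}M(2s)^2,\qquad|A_j\cap[s/2,s]|\le Cs^{1-2j}M(2s)^2 .
\end{equation}

We now prove by induction that $M(s)={\rm O}(s^{k+1})$ for every $k\ge0$. This holds for $k=0$. In Steps 2 and 3 we assume it for some $k$.

\emph{Step 2: self-similar variables.} Set
\[
u=\frac y{s^{k+1}},\qquad\hat g=\frac g{s^k},\qquad w=\hat g-(k+1)u,\qquad H=\frac E{s^{2k+1}}-\frac{k+1}2\|u\|^2 .
\]
Then $u$ is bounded, $su'=w+{\rm O}(s)$, and $E/s^{2k+1}=\langle\hat g,u\rangle$. By~\eqref{eq:order}, the vector $s^{1-k}g_\rho'$ equals $k\hat g+{\rm O}(s)$ outside $A_k$, and is ${\rm O}(\|\hat g\|)$ on $A_k$. Also $\hat g$ is bounded outside $A_k$. Hence~\eqref{eq:E} gives
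\begin{align*}
sH'&=\|\hat g\|^2+k\langle\hat g,u\rangle-(2k+1)\langle\hat g,u\rangle-(k+1)\langle u,w\rangle+{\rm O}\big(s+\mathbf 1_{A_k}\|\hat g\|\big)\\
&=\|w\|^2+{\rm O}\big(s+\mathbf 1_{A_k}\|\hat g\|\big).
\end{align*}
By~\eqref{eq:A}, the integral of the error term over $[s/2,s]$, for the measure $ds/s$, is ${\rm O}(s)$. Moreover $|A_k\cap[s/2,s]|={\rm O}(s^3)$, and $H$ is bounded outside $A_k$. It follows that $\|w\|^2$ is integrable near $0$ for the measure $ds/s$.

Consequently the oscillation of $u$ on $[s/2,s]$ tends to $0$, and this interval contains a point outside $A_k$ at which $w=o(1)$. At such points $(k+1)u$ approaches the finite set $\{0\}\cup\{a_\rho:k_\rho=k\}$. Since $u$ is continuous, it has a limit $u_0$ when $s\to0$.

If $u_0\ne0$, then $u_0\in C_{\rho_0}$ for some $\rho_0\succ\tau$. For small $s$ one then has $y(s)\in\St(C_{\rho_0})$, that is, $x(T-s)\in\St(\rho_0)$. This contradicts the maximality of $\tau$. Hence $u_0=0$.

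\emph{Step 3: gain of one order.} Let $\mu(s)=\sup_{(0,s]}\|u\|$, which tends to $0$. Outside $A_{k+1}$ one has $\|g\|\le Cs^{k+1}$. By~\eqref{eq:A} with $j=k+1$,
\[
\int_{s/2}^s\|y'\|\le Cs^{k+1}\big(\mu(2s)^2+s\big).
\]
Summing over dyadic intervals gives $\mu(s)\le C\mu(2s)^2+Cs\le\frac14\mu(2s)+Cs$. Thus $\frac{\mu(s)}s\le\frac12\frac{\mu(2s)}{2s}+C$, and $\mu(s)={\rm O}(s)$. This completes the induction.

\emph{Step 4: conclusion.} Take $k$ larger than all the $k_\rho$ with $\rho\succ\tau$, so that $A_k=\{y\ne0\}$. By~\eqref{eq:E}, $E'\ge\|g\|(cs^{k-1}-Cs^k)>0$ almost everywhere on $A_k$, and $E'=0$ almost everywhere outside $A_k$. By~\eqref{eq:A}, $y$ vanishes at some arbitrarily small $s_0>0$. Since $E(0)=E(s_0)=0$, the open set $A_k\cap(0,s_0)$ has measure zero. It is therefore empty, and $x(T-s)\in\tau$ for all $s\in(0,s_0)$. \qed

\end{document}
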